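# How Much of the Dual Variable Must Federated Minimax Methods Communicate?

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated minimax optimization the clients want a model $x\in\mathbb R^l$. The shared dual variable $y\in\mathbb R^d$ is auxiliary and may be much larger. We study the number of bits that protocols with shared randomness need to find an $\epsilon$-stationary model. The problem is $L$-smooth and strongly concave in $y$, with condition number $\kappa$, initial gap $\Delta$ and bounded initial gradients.

For objectives that are quadratic in $y$, we give a method whose cost depends on the dimensions as $l^{1/r}d^{1-1/r}\log d$, where
$$r\approx\log(\sqrt\kappa L\Delta/\epsilon^2)\Big/\log\tfrac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
We prove a lower bound of the same form, up to logarithms and dimension-free factors, for every randomized protocol. The ratio of the two values of $r$ tends to one as $\epsilon\to0$. These bounds assume $\kappa\ge4$, small $\epsilon$, $2\le l\le d$ and an even number of clients. The lower bound comes from a nearly tight communication bound for alternating products of any number of orthogonal matrices. Finally, we show that a dimension-free Denjoy–Carleman class of objectives admits communication sublinear in $d$, for all problem parameters, if and only if it is quasianalytic.

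## 1 Introduction

Federated learning lets clients train a common model without pooling their data, and communication is often its main cost. AUC maximization, fair classification and robust training lead to the problem
$$\min_{x\in\mathbb R^l}\Phi(x),\qquad \Phi(x):=\max_{y\in\mathbb R^d}f(x,y),\qquad f:=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
where $f_i$ is known only to client $i$. Each $f_i$ is smooth, strongly concave in $y$ and possibly nonconvex in $x$.

Only $x$ has to be returned, yet federated descent ascent methods transmit both variables. The Douglas–Rachford method FFMDR (Anonymous) sends only vectors of length $l$. It does so by minimizing $\frac1n\sum_i\max_yf_i(x,y)$, which differs from $\Phi$ when the clients are heterogeneous. For example, take $f_{1,2}=\frac12(x-1)^2\pm xy-\frac12y^2$. Then $\Phi$ is minimized at $1$, and the average of the maxima is minimized at $\frac12$.

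This raises the question of how much of $y$ must be sent to solve equation 1 itself. The output has only $l$ coordinates, so counting possible outputs gives no lower bound that grows with $d$. Sending compressed dual gradients does not settle the question either, because the usual guarantees pay for short messages with more rounds.

**Table 1:** Dependence of the communication cost on the dimensions. Logarithms and factors independent of $l,d$ are omitted. The integers $r_\pm$ are defined in equation 5.

| | Objectives | Solves equation 1 | Cost |
|---|---|---|---|
| Local SGDA, FedSGDA | smooth | ✓ | $l+d$ |
| FFMDR | smooth | ✗ | $l$ |
| Theorem 1 | quadratic in $y$ | ✓ | at most $l^{1/r_+}d^{1-1/r_+}$ |
| Theorem 1, all protocols | quadratic in $y$ | ✓ | at least $l^{1/r_-}d^{1-1/r_-}$ |
| Theorem 3(i) | quasianalytic class | ✓ | at most $l^{1/r}d^{1-1/r}$ for some $r$ |
| Theorem 3(ii), all protocols | non-quasianalytic class | ✓ | at least $d$ for some parameters |

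### 1.1 Contributions

We give a method that solves equation 1 without ever communicating a full dual vector when $d/l$ is large. It applies to objectives that are quadratic in $y$ and to uniformly quasianalytic objectives. It needs no bound on the dissimilarity of the clients beyond a bound on their gradients at the initial point.

We determine the exponent of $d$ for quadratic duals, including the leading constant in its distance from one (Theorem 1). The lower bound allows unlimited local computation, any number of rounds and any encoding.

The main step is a result in communication complexity (Theorem 2). Two parties alternately hold a unit vector, $r-1$ orthogonal matrices and another unit vector, all in dimension $D$. Estimating their product takes $D^{1-1/r}$ bits, up to factors polynomial in $r$ and $\log D$. To our knowledge, this was previously known only for $r\le2$.

We also locate the smoothness at which sublinear communication stops being possible (Theorem 3). It is the Denjoy–Carleman threshold.

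### 1.2 Related work

**Federated methods for minimax.** Local SGDA (Sharma et al., 2022) and FedSGDA (Wu et al., 2023) average both variables. Zhang et al. (2021) prove that $\Omega(\sqrt\kappa L\Delta/\epsilon^2)$ gradient evaluations are needed by linear-span methods. These results do not determine how many bits must be sent.

**Communication lower bounds in optimization.** The multi-round bounds of Arjevani & Shamir (2015) and Huang et al. (2022) restrict the form of the algorithm. Tsitsiklis & Luo (1987), Alistarh & Korhonen (2021) and Ghadiri et al. (2024) count bits for convex problems in the dimension of the decision variable. Montanaro & Shao (2024) study sampling from the solution of a distributed linear system. Our hard instance splits a path between two clients as Arjevani & Shamir do. It places a matrix product along the path as in Harrow et al. (2009).

**Products of orthogonal matrices.** The case $r=2$ contains the vector-in-subspace problem. Raz (1999) gave an $O(\sqrt D)$ protocol for it, Klartag & Regev (2011) proved $\Omega(D^{1/3})$, and Wang (2026) proved the tight bound $\Omega(\sqrt D)$. Wang's bound is sharper than ours for $r=2$, since it loses no logarithm.

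In the query model, longer products were settled by Bansal & Sinha (2021) and Sherstov et al. (2021). Transferring their bounds with standard lifting gadgets either multiplies $r$ by $\log D$ or enlarges $D$ polynomially, so it does not give the exponent for fixed $r$.

Our Lemma 1 adapts the clean protocols of Girish et al. (2023). Reducing a large correlation to many small ones follows Chattopadhyay et al. (2019) and Raz & Tal (2019). Here the small steps are taken along hidden random directions, which handles every $r$ at once.

**Sketching.** We place an independent sign sketch on each edge of a tree, as Dobra et al. (2002) do for database joins. Exponents of the form $1-1/r$ arise from related variance computations in Li et al. (2014) and Bravyi et al. (2021).

## 2 Preliminaries

Vector norms are Euclidean. The norm of a matrix or multilinear map is its operator norm. Logarithms are natural unless a base is shown. The letter $c$ and the symbol $O(\cdot)$ denote positive absolute constants. We write
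$$\kappa=\frac L\mu,\qquad T=\frac{L\Delta}{\epsilon^2},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Assumption 1.** *In equation 1, the following hold.*

*(i) Each $f_i$ is $\mu$-strongly concave in $y$, and $\nabla f_i$ is $L$-Lipschitz.*

*(ii) $\Phi(0)-\inf\Phi\le\Delta$, and $\|\nabla f_i(0,0)\|^2\le L\Delta$ for all $i$.*

We use the following standard fact; see Lin et al. (2020).

**Proposition 1.** *Under Assumption 1, the maximizer $y(x)$ in equation 1 is unique, and $\nabla\Phi(x)=\nabla_xf(x,y(x))$ is $2\kappa L$-Lipschitz.*

**Definition 1 (Communication cost).** *In a protocol, the clients exchange bits with a server that has no input. All parties share random coins and have unlimited computing power. The coins and the previous bits determine who speaks next. For a class $\mathcal F$ of instances, $\mathrm{CC}(\mathcal F)$ is the least worst-case total number of bits with which, on every instance, the server outputs $\hat x$ satisfying $\|\nabla\Phi(\hat x)\|\le\epsilon$ with probability at least $2/3$.*

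Let $\mathcal Q$ be the class of instances that satisfy Assumption 1 and have the form
$$f_i(x,y)=a_i(x)+\langle B_ix+b_i,y\rangle-\tfrac12\langle y,H_iy\rangle,\tag{2}$$
with $H_i$ symmetric. The functions $a_i$ may be nonconvex. The smooth part of the square-loss AUC objective for a linear classifier has this form. We write $a,B,b,H$ for the averages over the clients. Then
$$\nabla\Phi(x)=\nabla a(x)+B^\top H^{-1}(Bx+b).\tag{3}$$

## 3 Sketched dual gradient method

Equation 3 involves the dual space only through an $l$-dimensional image. If $H^{-1}$ is replaced by a polynomial in $H$, each term becomes a product that starts with a vector and ends with $B^\top$. We estimate such products by sketching every intermediate vector. The intermediate vectors are not recovered, but their final image is.

To cover nonlinear objectives as well, we use trees. A *tree expression* is a rooted tree in which a vertex with $k$ children carries a $k$-linear map from $(\mathbb R^d)^k$ to $\mathbb R^d$, or to $\mathbb R^l$ at the root. Leaves carry vectors. Its value is obtained by evaluating from the leaves to the root. The expression is *shared* if each map is an average, over a known set of clients, of maps of norm at most one held by those clients.

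**Proposition 2.** *Let $l\le d$, $d\ge2$, $r\ge1$ and $\eta,\beta\in(0,\frac12]$. The server can estimate the value of a shared tree expression with at most $r$ edges within $\eta$, with probability at least $1-\beta$, using*
$$O\Big(nr\,(\eta^2\beta)^{-1/r}\,l^{1/r}d^{1-1/r}\big(r\log d+\log(1/\eta)\big)\Big)\ \text{bits}.$$

For $\mathcal Q$, let $\mathrm{Ch}_r$ be the Chebyshev polynomial of degree $r$. Define the coefficients $\pi_j$ by
$$\pi(t):=\mathrm{Ch}_r\Big(\frac{\kappa+1-2\kappa t}{\kappa-1}\Big)\Big/\mathrm{Ch}_r\Big(\frac{\kappa+1}{\kappa-1}\Big)=1-\sum_{j=1}^r\pi_jt^j.$$
We approximate equation 3 by
$$\nabla a(x)+\sum_{j=1}^r\pi_j\,(B/L)^\top(H/L)^{j-1}(Bx+b).\tag{4}$$
The $j$th term is a multiple of a shared path with $j$ edges.

**Algorithm 1** Sketched dual gradient method for equation 1

1. Set $x^0=0$ and $t=0$.
2. Approximate $\nabla\Phi(x^t)$ by a linear combination of shared tree expressions. Use equation 4 for $\mathcal Q$, and the expansion in Appendix C.1 for quasianalytic objectives.
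3. Estimate each expression by Proposition 2 with fresh coins. The server rounds the combination and sends the result $g^t$ to all clients.
4. If $\|g^t\|\le3\epsilon/4$, output $x^t$. Otherwise all parties set $x^{t+1}=x^t-g^t/(2\kappa L)$.
5. If $t\ge22\kappa T$ or $\|x^{t+1}\|>8\Delta/\epsilon$, output $0$. Otherwise increase $t$ and return to Step 2.

Let $\mathcal X=\{x:\|x\|\le8\Delta/\epsilon,\ \Phi(x)\le\Phi(0)\}$.

**Proposition 3.** *Suppose Assumption 1 holds and $\|g^t-\nabla\Phi(x^t)\|\le\epsilon/4$ whenever $x^t\in\mathcal X$. Then all iterates lie in $\mathcal X$, and Algorithm 1 stops in Step 4 with $\|\nabla\Phi(x^t)\|\le\epsilon$.*

## 4 Communication analysis

### 4.1 Quadratic duals

Define
$$r_\pm=\left\lceil\frac{\log(\sqrt\kappa\,T)\pm\log30000}{\log(1/\rho)}\right\rceil.\tag{5}$$

**Theorem 1.** *Suppose $\kappa\ge4$, $T\ge\max\{\kappa,2\cdot10^7\}$, $2\le l\le d$ and $n$ is even. Then*
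$$\frac{c\;l^{1/r_-}d^{1-1/r_-}}{r_-^4\log^3d}\ \le\ \mathrm{CC}(\mathcal Q)\ \le\ O\big(n\kappa T\,r_+^3\;l^{1/r_+}d^{1-1/r_+}\log d\big).$$
*Algorithm 1 attains the upper bound for every $n$.*

**Remark 1.** Fix all parameters except $d$. As $d\to\infty$, every limit point $\theta$ of $\log\mathrm{CC}(\mathcal Q)/\log d$ lies in $[1-1/r_-,\,1-1/r_+]$. Hence, as $T\to\infty$,
$$1-\theta=(1+o(1))\,\frac{\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}{\log(\sqrt\kappa\,T)}.$$
The cost is therefore sublinear in $d$ at every fixed accuracy, but no exponent below one works for all accuracies.

**Remark 2.** Theorem 1 concerns the dimensions. Its prefactors in $n,\kappa,T$ do not match. The saving $(d/l)^{1/r_+}$ is large only when $\log(d/l)$ is large compared with $r_+$. The lower bound shows that every protocol has essentially this limitation.

The lower bound comes from a two-party problem that we call $\mathrm{Chain}(r,D,l)$. Its inputs are a unit vector $u\in\mathbb R^D$, orthogonal matrices $U_1,\dots,U_{r-1}$, and a matrix $V\in\mathbb R^{D\times l}$ with orthonormal columns. Alice and Bob hold these objects alternately, and Alice holds $u$. With probability at least $2/3$, their transcript and shared coins must determine the vector
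$$v=V^\top Wu,\qquad W:=U_{r-1}\cdots U_1,$$
within error $1/100$.

**Theorem 2.** *Let $r\ge2$, $D\ge2$ and $1\le l\le D$. The randomized communication complexity of $\mathrm{Chain}(r,D,l)$ is at least*
$$\frac{c\;l^{1/r}D^{1-1/r}}{(r\log D)^3}$$
*and at most $O(r^2\,l^{1/r}D^{1-1/r}\log D)$.*

**Remark 3.** For $l=1$, a constant number of Hadamard tests solves the problem with $r$ quantum messages of $O(\log D)$ qubits each. Theorem 2 determines the exponent of the classical cost of this task for every fixed $r$.

### 4.2 Beyond quadratic duals

Let $(M_k)_{k\ge0}$ be a log-convex sequence such that $M_0=1$ and $M_k/k!$ is nondecreasing. For $A>0$, let $\mathcal F(M,A)$ be the class of $C^\infty$ instances that satisfy Assumption 1 and
$$\|\nabla^kf_i(x,y)\|\le A^kM_k\qquad\text{for all }k\ge2\text{ and all }i,x,y.$$
The sequence is *quasianalytic* if $\sum_kM_k/M_{k+1}=\infty$.

**Theorem 3.** *(i) Suppose $M$ is quasianalytic. For all $A,L,\mu,\Delta,\epsilon$ there are $r$ and $K$ such that, for all $n$, $d\ge2$ and $l\le d$,*
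$$\mathrm{CC}(\mathcal F(M,A))\le Kn\,l^{1/r}d^{1-1/r}\log d.$$

*(ii) Suppose $M$ is not quasianalytic. There are $A,L,\mu,\Delta,\epsilon$ such that $\mathrm{CC}(\mathcal F(M,A))\ge cd$ for $l=1$, $n=2$ and all large $d$.*

**Remark 4.** Part (i) covers uniformly analytic objectives, for which $M_k=k!$. An example is a quadratic plus a signed sum of logistic losses of linear forms in $(x,y)$, where the matrix of these forms has bounded norm. Part (ii) covers every Gevrey class $M_k=(k!)^{1+s}$ with $s>0$.

## 5 Conclusion

A shared dual variable cannot be kept entirely local, even when the objectives are quadratic and the model has two coordinates. For quadratic duals, the cost in the dimensions is a weighted geometric mean of $l$ and $d$, and the weight is asymptotically determined by Chebyshev approximation of the inverse. Among dimension-free Denjoy–Carleman classes, sublinear communication persists exactly for the quasianalytic ones. The best exponent for general analytic objectives and the optimal prefactors in Theorem 1 remain open.

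## References

D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.

Anonymous. A fast federated method for minimax problems with sequential convergence guarantees. Manuscript.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. *STOC*, 2021.

S. Bravyi, D. Gosset, D. Grier, and L. Schaeffer. Classical algorithms for Forrelation. Preprint, 2021.

T. Carleman. *Les fonctions quasi analytiques*. Gauthier-Villars, 1926.

E. Chattopadhyay, P. Hatami, K. Hosseini, and S. Lovett. Pseudorandom generators from polarizing random walks. *Theory of Computing*, 15, 2019.

B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 17, 1988.

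A. Dobra, M. Garofalakis, J. Gehrke, and R. Rastogi. Processing complex aggregate queries over data streams. *SIGMOD*, 2002.

M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

U. Girish, M. Sinha, A. Tal, and K. Wu. Fourier growth of communication protocols for XOR functions. *FOCS*, 2023.

A. W. Harrow, A. Hassidim, and S. Lloyd. Quantum algorithm for linear systems of equations. *Phys. Rev. Lett.*, 103, 2009.

X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

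Y. Li, H. L. Nguyen, and D. P. Woodruff. On sketching matrix norms and the top singular vector. *SODA*, 2014.

T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

A. Montanaro and C. Shao. Quantum communication complexity of linear regression. *ACM Trans. Comput. Theory*, 16, 2024.

R. Raz. Exponential separation of quantum and classical communication complexity. *STOC*, 1999.

R. Raz and A. Tal. Oracle separation of BQP and PH. *STOC*, 2019.

W. Rudin. *Real and Complex Analysis*, third edition. McGraw-Hill, 1987.

P. Sharma, R. Panda, G. Joshi, and P. K. Varshney. Federated minimax optimization: Improved convergence analyses and algorithms. *ICML*, 2022.

A. A. Sherstov, A. A. Storozhenko, and P. Wu. An optimal separation of randomized and quantum query complexity. *STOC*, 2021.

J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 3, 1987.

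R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

C. Wang. Tight bounds on the randomized communication complexity of Vector-in-Subspace. arXiv:2610.30052, 2026.

X. Wu, J. Sun, Z. Hu, A. Zhang, and H. Huang. Solving a class of non-convex minimax optimization in federated learning. *NeurIPS*, 2023.

S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, and N. He. The complexity of nonconvex-strongly-concave minimax optimization. *UAI*, 2021.

## A Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Let $s=\lceil3d\,(4l/(d\eta^2\beta))^{1/r}\rceil$. If $s>d$, send all intermediate vectors without sketching. Otherwise, use the shared coins to draw, for each edge $e$, an $s\times d$ matrix $S_e$ with independent uniform entries $\pm s^{-1/2}$.

Process the vertices from the leaves to the root. At a vertex, the server sends the clients the messages $\xi_e\in\mathbb R^s$ of the child edges. Each client applies its own map to the vectors $S_e^\top\xi_e$. It multiplies the result by the sketch of the parent edge, if there is one, and returns it. The server averages the replies.

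Without rounding, this evaluates the expression with $I+E_e$ inserted on each edge, where $E_e=S_e^\top S_e-I$. The matrices $E_e$ are independent and centered. For every matrix $\Theta$,
$$\mathbb E\langle E_e,\Theta\rangle^2=\frac1s\sum_{a<b}(\Theta_{ab}+\Theta_{ba})^2\le\frac2s\|\Theta\|_F^2.\tag{6}$$

Fix one coordinate of the output. Its error is a sum, over nonempty edge sets $F$, of uncorrelated terms $\langle\bigotimes_{e\in F}E_e,\Theta_F\rangle$. Here $\Theta_F$ is the tensor product of the $|F|+1$ multilinear forms obtained by cutting the edges in $F$.

Each of these forms has norm at most one, as evaluation from the leaves shows. A form of norm at most one with $j\ge1$ arguments has squared Frobenius norm at most $d^{j-1}$. To see this, fix $j-1$ arguments to be basis vectors. The forms have $2|F|$ arguments in total, so $\|\Theta_F\|_F^2\le d^{|F|-1}$.

The covariance of $\bigotimes_{e\in F}E_e$ is the tensor product of the individual covariances. By equation 6, the mean squared error over all $l$ coordinates is at most
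$$l\sum_{F\ne\emptyset}\Big(\frac2s\Big)^{|F|}d^{|F|-1}\le\frac ld\Big(1+\frac{2d}s\Big)^r\le\frac ld\Big(\frac{3d}s\Big)^r\le\frac{\eta^2\beta}4.$$
Thus the error is at most $\eta/2$ with probability at least $1-\beta$.

It remains to round. Suppose each averaged message is perturbed by at most $\iota\le1$ in norm. Since $\|S_e\|^2\le d$, induction shows that all vectors have norm at most $(2d)^r$. By multilinearity, each perturbation changes the output by at most $(2d)^r\iota$. Take $\iota=\eta/(2(r+1)(2d)^r)$. Then $O(r\log d+\log(1/\eta))$ bits per coordinate suffice. The number of coordinates sent is $O(nr\min\{s,d\}+nl)$, and $l\le l^{1/r}d^{1-1/r}$. □

*Proof of Proposition 3.* Suppose $x^t\in\mathcal X$ and $\|g^t\|>3\epsilon/4$. Proposition 1 gives
$$\Phi(x^t)-\Phi(x^{t+1})\ge\frac{\|g^t\|}{2\kappa L}\Big(\frac{\|g^t\|}2-\frac\epsilon4\Big)\ge\frac\epsilon8\|x^{t+1}-x^t\|.$$
By induction, the total length of the steps is at most $8\Delta/\epsilon$ and all iterates lie in $\mathcal X$. Every step has length at least $3\epsilon/(8\kappa L)$, so there are at most $64\kappa T/3$ steps. Hence Step 5 never stops the method. At termination, $\|\nabla\Phi(x^t)\|\le3\epsilon/4+\epsilon/4$. □

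## B Details for results in Section 4.1

### B.1 The upper bounds

The upper bound in Theorem 2 is Proposition 2 for a path with $r$ edges.

For Theorem 1, let $r=r_+$, so that $\rho^r\sqrt\kappa T\le1/30000$. Assumption 1 gives $\mu I\preceq H_i\preceq LI$ and $\|B_i\|\le L$. Put $Q(x)=\frac12\|H^{-1/2}(Bx+b)\|^2=\Phi(x)-a(x)$. For $x\in\mathcal X$,
$$Q(x)\le Q(0)+a(0)-a(x)\le\frac{\kappa\Delta}2+\sqrt{L\Delta}\,\|x\|+\frac L2\|x\|^2\le41T\Delta.$$
The difference between equations 3 and 4 is $B^\top H^{-1/2}\pi(H/L)H^{-1/2}(Bx+b)$. Since $|\pi|\le2\rho^r$ on $[1/\kappa,1]$, its norm is at most
$$\sqrt{\kappa L}\cdot2\rho^r\cdot\sqrt{82T\Delta}\le19\rho^r\sqrt\kappa T\epsilon\le\epsilon/8.$$

We also have $|\pi|\le1$ on $[0,1]$. Bernstein's bound on the growth of a polynomial outside an interval gives $|\pi|\le(3+\sqrt8)^r$ on the complex unit circle. Cauchy's estimate then gives $|\pi_j|\le6^r$.

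For $\|x\|\le8\Delta/\epsilon$, the vectors $\nabla a_i(x)$ and $B_ix+b_i$ have norm at most $9T\epsilon$. Divide them by this number and apply Proposition 2 to the $r+1$ expressions in equation 4, with
$$\eta=\frac1{200\,r6^rT},\qquad\beta=\frac1{100(r+1)\kappa T}.$$
When all these estimates succeed, their combined error is at most $\epsilon/16$. Round the result within $\epsilon/16$ to obtain $g^t$.

There are at most $23\kappa T$ iterations, so the hypothesis of Proposition 3 holds with probability at least $2/3$. Since $\rho\ge1/3$, we have $3^r\ge\sqrt\kappa T$. Hence $(\eta^2\beta)^{-1/r}=O(1)$ and $\log(1/\eta)=O(r)$. Each iteration costs $O(nr^3l^{1/r}d^{1-1/r}\log d)$ bits. □

### B.2 The lower bound in Theorem 2

We first bound what a protocol can learn about an inner product when the inputs are independent. The Cauchy–Schwarz inequality would give a constant bound in the next lemma. The extra factor $C^{-1/2}$ is needed for the exact exponent.

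**Lemma 1.** *Let $C\ge1$ be an integer, $q\ge\max\{1,\log C\}$ and $p=2000q^2C$. Let $X$ and $Y$ be centered random vectors determined by independent inputs of Alice and Bob. Suppose*
$$\|X\|\le e^q,\qquad\operatorname{Cov}(X)\preceq I/C,\qquad\|\mathbb E[X\mid\mathcal A]\|\le1$$
*for every set $\mathcal A$ of Alice's inputs with probability at least $e^{-p}$. Suppose the same holds for $Y$. Then the transcript $\Pi$ of any deterministic $C$-bit protocol satisfies*
$$\mathbb E\big|\mathbb E[\langle X,Y\rangle\mid\Pi]\big|\le5/\sqrt C.$$

*Proof.* We add messages to the protocol. By Jensen's inequality, this can only increase the left-hand side. Given any history of messages, the inputs remain independent. Let $\bar X,\bar Y$ be the current conditional means. Then $\bar X$, $\bar Y$ and $Z=\langle\bar X,\bar Y\rangle$ are martingales.

To *announce* a number $z$ means to send $\lfloor Cz\rfloor$. The new protocol has $C$ rounds, each consisting of a turn of Alice and a turn of Bob. In her turn, Alice does the following.

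1. She sends the next bit of the original protocol if that bit is hers.
2. She announces $\langle X,\bar Y\rangle$.
3. While the conditional covariance of $X$ has an eigenvalue above $1/C$, she announces $\langle X,e\rangle$ for a top unit eigenvector $e$. We call this message a *pin*.

Bob's turn is symmetric. If the total number of pins reaches $16C\lceil\log_2C\rceil$, the parties *abort*: they finish the original protocol without further announcements.

An announcement takes at most $8q$ bits. The total length is therefore at most $C+8q(2C+16C\lceil\log_2C\rceil)\le p/4$, and there are at most $2^{p/4}$ complete histories.

*Aborting is rare.* Call a history *heavy* if its probability is at least $e^{-p/2}$. The complete history is heavy with probability at least $1-e^{-p/4}$, and prefixes of heavy histories are heavy.

Given a heavy history, the chance of ending in a history of probability below $e^{-p}$ is at most $2^{p/4}e^{-p/2}\le e^{-p/4}$. In every other case, both final means have norm at most one. Hence, given a heavy history,
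$$\mathbb E\|\bar X_{\rm final}\|^2\le1+e^{2q-p/4}\le2,\qquad\mathbb E\|\bar Y_{\rm final}\|^2\le2.\tag{7}$$

A pin reduces the variance in one direction from more than $1/C$ to at most $1/(4C^2)$. It therefore increases the expected squared norm of the speaker's mean by at least $1/(2C)$. By equation 7, the expected number of pins after a heavy history is at most $8C$. The probability of $16C$ further pins is thus at most $1/2$. Iterating gives
$$\mathbb P(\text{abort})\le1/C+e^{-p/4}.$$

*The martingale $Z$ moves little.* Stop at the abort, or at the end if there is none. Consider the start of a turn of Alice. Let $\bar Y^-$ be Bob's mean during her previous turn, or $0$ if this is her first turn. The number $\langle X,\bar Y^-\rangle$ is confined to an interval of length $1/C$, and the conditional covariance of $X$ is at most $I/C$.

The mean $\bar Y$ does not change during her turn. The conditional variance of the change of $Z$ over the turn is therefore at most
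$$\operatorname{Var}\langle X,\bar Y\rangle\le\frac2C\|\bar Y-\bar Y^-\|^2+\frac1{2C^2}.$$
The same holds for Bob. Sum over the turns and use orthogonality of martingale increments. Equation 7 for the empty history gives $\mathbb EZ_{\rm stop}^2\le9/C$.

Finally, $|Z_{\rm final}|\le1$ unless the complete history has probability below $e^{-p}$. Hence
$$\mathbb E|Z_{\rm final}|\le\mathbb E|Z_{\rm stop}|+\mathbb P(\text{abort})+e^{2q}2^{p/4}e^{-p}\le5/\sqrt C.\qquad\square$$

**Lemma 2.** *Let $r,D\ge2$. Let $g,h$ be standard Gaussian vectors in $\mathbb R^D$ and let $U_1,\dots,U_{r-1}$ be Haar orthogonal matrices, all independent. Alice and Bob hold $g,U_1,\dots,U_{r-1},h$ alternately, and may hold further independent inputs. Let $\varphi\in[0,1]$ be a function of the transcript of a deterministic protocol with $1\le C\le D^2$ bits. With $q=r\log D$,*
$$\big|\mathbb E[\varphi\,\langle h,Wg\rangle]\big|\le40\,(6000q^2)^{(r+1)/2}\,\frac{C^{r/2}}{D^{(r-1)/2}}+\frac2{\sqrt D}.$$

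*Proof.* Multiply each $U_j$ by $\sqrt D$. Let $X$ be the tensor product of Alice's $j_A$ objects and $Y$ that of Bob's $j_B$ objects, so $j_A+j_B=r+1$. Each of the $r$ summation indices in $\langle h,Wg\rangle$ belongs to one object of each party. Thus $X,Y\in(\mathbb R^D)^{\otimes r}$ and
$$\langle h,Wg\rangle=D^{-(r-1)/2}\langle X,Y\rangle.$$
Both tensors are centered and have identity covariance.

Let $G=UP$ be the polar decomposition of a standard Gaussian $D\times D$ matrix. Then $U$ is Haar and independent of $P$, and $\mathbb EP=\lambda\sqrt D\,I$ for a scalar $\lambda$. Hölder's inequality gives
$$\mathbb E\operatorname{tr}P\ge\frac{(\mathbb E\operatorname{tr}P^2)^{3/2}}{(\mathbb E\operatorname{tr}P^4)^{1/2}}=\frac{D^2}{\sqrt{2D+1}}.$$
So $\lambda\ge1/\sqrt3$, and $\sqrt D\,U=\lambda^{-1}\mathbb E[G\mid U]$.

Let $\Theta$ be a tensor of Frobenius norm one. Then $\langle\Theta,X\rangle$ is a scalar of size at most $3^{j_A/2}$ times a conditional expectation of a Gaussian polynomial of degree $j_A$ and $L^2$ norm one. By Gaussian hypercontractivity (Janson, 1997), such a polynomial has $L^p$ norm at most $(p-1)^{j_A/2}$ for $p\ge2$. Therefore $\|\langle\Theta,X\rangle\|_{L^p}\le(3p)^{j_A/2}$.

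Set $X$ to zero when one of Alice's vectors among $g,h$ has norm above $D$, and do the same for $Y$. This preserves centering, by symmetry, and preserves the moment bounds. It makes both norms at most $D^r=e^q$. Since $\mathbb P(\|g\|>D)\le2/D^2$ and $\mathbb E\langle h,Wg\rangle^2=D$, the truncation changes the expectation in the lemma by at most $2/\sqrt D$.

Take $p=2000q^2C$. If $\mathbb P(\mathcal A)\ge e^{-p}$, Hölder's inequality gives $\|\mathbb E[X\mid\mathcal A]\|\le e(3p)^{j_A/2}$. Hence Lemma 1 applies to $X/(e(3p)^{j_A/2})$ and $Y/(e(3p)^{j_B/2})$. The claim follows because $5e^2\le40$. □

We now build a constant correlation out of many small ones. Each small step is controlled by Lemma 2.

*Proof of the lower bound in Theorem 2.* Let $c_1$ be a small absolute constant. We may assume that $D$ is larger than any fixed constant, since at least one bit is always needed. The complexity is nondecreasing in $l$, because the holder of $V$ can append columns. Decreasing $l$ by at most a constant factor, we may assume that $l\le c_1D$ and that either $l=1$ or $l\ge900$. Consider a protocol with $C$ bits. We may assume $C\le D$.

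*The distributions.* Let $D_0=\lfloor D/2\rfloor$. For unit vectors $\theta_1,\dots,\theta_{D_0}\in\mathbb R^l$, draw the following independently:

- Haar matrices $U_1,\dots,U_{r-1}$;
- a uniformly random orthonormal basis $\xi_1,\dots,\xi_D$ of $\mathbb R^D$;
- a standard Gaussian matrix $G\in\mathbb R^{D\times l}$ and standard Gaussian scalars $\zeta_1,\dots,\zeta_D$.

Put
$$g=\sum_{a\le D_0}\Big(\tfrac12\langle\xi_a,G\theta_a\rangle+\tfrac{\sqrt3}2\zeta_a\Big)\xi_a+\sum_{a>D_0}\zeta_a\xi_a,\qquad F=WG.$$
The inputs are $u=g/\|g\|$, the matrices $U_j$, and $V=F(F^\top F)^{-1/2}$. Then $v=(G^\top G)^{-1/2}G^\top g/\|g\|$.

For $s\in\{\pm1\}^l$, let $\mathbb P_s$ be the distribution in which every $\theta_a$ equals $\theta=s/\sqrt l$. The vector $G^\top g$ has mean $D_0\theta/2$, and each coordinate has variance at most $2D$. With probability at least $0.995$, $\|g\|$ and all singular values of $G$ equal $\sqrt D\pm O(\sqrt l)$ (Vershynin, 2018). For small $c_1$, Chebyshev's inequality therefore gives
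$$\mathbb P_s\big(\|v-\theta/4\|\le1/100\big)\ge0.99.$$

An estimate $\hat v$ within $1/50$ of $\theta/4$ has the correct sign in at least $99\%$ of its coordinates. For uniformly random $s$ and $i$, the protocol thus guesses $s_i$ with probability at least $\frac23(0.99)^2>0.65$. Hence there are $i$ and two sign vectors $s,s'$, differing only at $i$, such that
$$\big|\mathbb P_s(\hat v_i>0)-\mathbb P_{s'}(\hat v_i>0)\big|\ge0.3.\tag{8}$$

*One hybrid step.* Pass from $\mathbb P_s$ to $\mathbb P_{s'}$ by changing the vectors $\theta_a$ from $\theta$ to $\theta'=s'/\sqrt l$ one at a time. Consider step $a$. Condition on the coins of the protocol. For every $b\le D_0$ with $b\ne a$, also condition on
$$\xi_b,\qquad U_j\cdots U_1\xi_b\quad(1\le j<r),\qquad\langle\xi_b,g\rangle,\qquad G^\top\xi_b.$$
These variables have the same law before and after the step.

At each position of the chain, choose an orthonormal basis of the complement of the conditioned vectors. These complements have dimension $D'=D-D_0+1\ge D/2$. We keep the names $g,U_j,F$ for the remaining parts of the objects in these bases. Each party can reconstruct its input from its remaining parts and the conditioned values. We thus obtain a deterministic $C$-bit protocol in dimension $D'$.

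The remaining $U_j$ are independent Haar matrices, and $\xi=\xi_a$ is an independent uniform unit vector. Let $\mathbb P_0$ be the law under which $g$ and $F$ are independent standard Gaussians, independent of the $U_j$. Given $\xi$ and the $U_j$, the actual law differs from $\mathbb P_0$ only in that $\langle g,\xi\rangle$ and $\langle F\theta_a,W\xi\rangle$ have correlation $\frac12$. By Mehler's formula, the density of $(g,U_1,\dots,U_{r-1},F)$ with respect to $\mathbb P_0$ is
$$\sum_{k\ge0}2^{-k}\Lambda_k(\theta_a),\qquad\Lambda_k(\theta)=\mathbb E_\xi\big[\mathrm{He}_k(\langle g,\xi\rangle)\,\mathrm{He}_k(\langle F\theta,W\xi\rangle)\big],$$
where the $\mathrm{He}_k$ are the orthonormal Hermite polynomials.

Let $h$ be the $i$th column of $F$. Then
$$\tfrac12\big(\Lambda_1(\theta)-\Lambda_1(\theta')\big)=\frac{s_i\langle h,Wg\rangle}{\sqrt l\,D'}.$$
Let $\xi'$ be an independent copy of $\xi$. For standard Gaussians with correlation $t$, the expected product of their $k$th Hermite polynomials is $t^k$. Hence
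$$\mathbb E_0\big(\Lambda_k(\theta)-\Lambda_k(\theta')\big)^2=2\big(1-\langle\theta,\theta'\rangle^k\big)\,\mathbb E\langle\xi,\xi'\rangle^{2k}.$$
Here $\langle\theta,\theta'\rangle=1-2/l$, $\mathbb E\langle\xi,\xi'\rangle^4\le3/D'^2$ and $\mathbb E\langle\xi,\xi'\rangle^6\le15/D'^3$.

If $l\ge900$, the terms with $k\ge2$ change the density, in $L^2(\mathbb P_0)$, by at most
$$\frac1{D'}\sum_{k\ge2}2^{-k}\sqrt{12k/l}\le\frac3{\sqrt l\,D'}\le\frac{0.1}{D'}.$$
If $l=1$, the term $k=2$ vanishes, and the remaining terms contribute at most $2D'^{-3/2}\le0.1/D'$.

*Summing the steps.* Let $\Gamma$ be the bound of Lemma 2 in dimension $D'$. Each step changes the probability of $\{\hat v_i>0\}$ by at most $(\Gamma/\sqrt l+0.1)/D'$. There are $D_0\le D'$ steps, so equation 8 gives $\Gamma\ge\sqrt l/5$. For large $D$, this implies
$$40\big(6000\,r^2\log^2D\big)^{(r+1)/2}C^{r/2}\ge\frac{\sqrt l}{10}\Big(\frac D2\Big)^{(r-1)/2}.$$
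Raise both sides to the power $2/r$ and use $2(r+1)/r\le3$. □

### B.3 The lower bound in Theorem 1

It suffices to treat two clients, since each party can simulate $n/2$ identical clients. Let
$$r=r_-,\qquad m=2\lceil\sqrt\kappa/2\rceil,\qquad N=2m+r-2.$$
The assumptions give $r\ge2$ and $\rho^{r-1}\sqrt\kappa T\ge30000$. Since $\log(1/\rho)\le4/\sqrt\kappa$, they also give $N\le3r$.

If $d<2N$, the claimed bound is below one for small $c$. Otherwise, put $D=\lfloor d/N\rfloor$ and $l'=\min\{l-1,D\}$. We reduce $\mathrm{Chain}(r,D,l')$ to equation 1. Unused primal coordinates do not appear in the objectives. Each unused dual coordinate $y'$ contributes $-\frac\mu2y'^2$.

*The dual Hessians.* Write $y=(y_0,\dots,y_{N-1})$ with $y_j\in\mathbb R^D$. Let $O_{m+j-1}=U_j$ for $1\le j<r$, and let all other $O_j$ be the identity. Define
$$\langle y,H_iy\rangle=\mu\|y\|^2+\frac{L-\mu}2\sum_{\substack{1\le j<N\\ j\equiv i\ (\mathrm{mod}\ 2)}}\|y_j-O_jy_{j-1}\|^2,\qquad i=1,2.$$
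Alice knows $H_1$ and Bob knows $H_2$. Each sum involves disjoint pairs of blocks, so each $H_i$ has only the eigenvalues $\mu$ and $L$.

Let $e_-,e_+\in\mathbb R^N$ be the normalized indicator vectors of the first $m$ and the last $m$ positions. Since $m$ is even, $e_-\otimes u$ lies in the $\mu$-eigenspace of $H_1$. Likewise, the columns of $e_+\otimes V$ lie in the $\mu$-eigenspace of the client holding $V$.

The change of variables $y_j\mapsto(O_j\cdots O_1)^\top y_j$ turns $H$ into $J\otimes I$. Here $J=\mu I+\frac{L-\mu}4\mathcal L$, and $\mathcal L$ is the Laplacian of the path with $N$ vertices. On $\mathbb Z$, direct substitution shows that the inverse of this operator has entries $\rho^{|j-k|}/\sqrt{\mu L}$. On the finite path, reflection at the endpoints adds positive image terms. Thus $(J^{-1})_{jk}\ge\rho^{|j-k|}/\sqrt{\mu L}$.

Using $\rho^m\le e^{-2}$ and $m\le\sqrt\kappa+2$, we obtain
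$$\gamma:=\langle e_+,J^{-1}e_-\rangle\ge\frac{\rho^{r-1}}{m\sqrt{\mu L}}\Big(\frac{1-\rho^m}{1-\rho}\Big)^2\ge\frac{\rho^{r-1}}{6\mu}.\tag{9}$$
Also, $\gamma_0:=\langle e_-,J^{-1}e_-\rangle=\langle e_+,J^{-1}e_+\rangle$ lies in $[1/L,1/\mu]$. Neither $\gamma$ nor $\gamma_0$ depends on the inputs.

*The objectives.* Set
$$\sigma=\frac{4L}T,\qquad R=\frac\Delta{4\epsilon},\qquad\tau_2=\frac L4,\qquad\tau_1=\frac{150\sigma}{\tau_2\gamma},\qquad\beta=\tau_2^2\gamma_0.$$
Then $\sigma R=\epsilon$. Equation 9 and the choice of $r$ give $\tau_1\le\sqrt{\mu L}/2\le L/4$. Since $\beta\ge L/16$ and $T\ge2\cdot10^7$,
$$(150\sigma)^2/\beta\le\sigma/10.\tag{10}$$

Write $x=(t,z)\in\mathbb R\times\mathbb R^{l'}$. In equation 2, take $b_i=0$ and
$$a_1(x)=a_2(x)=2\sigma(t-R)^2-\tfrac12\tau_1^2\gamma_0t^2.$$
Alice includes $2\tau_1t\,(e_-\otimes u)$ in $B_1x$. The client $i$ holding $V$ includes $2\tau_2(e_+\otimes Vz)$ in $B_ix$. Maximizing the average objective gives
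$$\Phi(t,z)=2\sigma(t-R)^2+150\sigma t\langle v,z\rangle+\frac\beta2\|z\|^2,\qquad\|v\|\le1.$$

*Assumption 1 holds.* We have $\|\nabla^2a_i\|\le L/4$ and $\|B_i\|\le L/2$. The range of $B_i$ lies in the $\mu$-eigenspace of $H_i$. The Hessian of $f_i$ is therefore block diagonal. It equals $-LI$ on the $L$-eigenspace of $H_i$, and has norm at most $\max\{L/4,\mu\}+L/2\le L$ on the complement.

Next, $\|\nabla f_i(0,0)\|^2=16\epsilon^2\le L\Delta$. Minimizing over $z$ and using equation 10 gives
$$\Phi(t,z)\ge2\sigma(t-R)^2-\frac{\sigma t^2}{20}\ge-\frac{\sigma R^2}{10}.$$
Hence $\Phi(0)-\inf\Phi\le2.1\,\sigma R^2\le\Delta$.

*Decoding.* Suppose $\|\nabla\Phi(t,z)\|\le\epsilon$. Then
$$|4\sigma(t-R)+150\sigma\langle v,z\rangle|\le\sigma R,\qquad\|150\sigma tv+\beta z\|\le\sigma R.$$
The second inequality and equation 10 give $150\sigma\|z\|\le\sigma(R+|t|)/10$. The first then gives $4|t-R|\le R+(R+|t|)/10$, so $t\ge2R/3$. Consequently,
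$$\Big\|v+\frac{\beta z}{150\sigma t}\Big\|\le\frac R{150t}\le\frac1{100}.$$
The server has no input, so its output is determined by the transcript and the shared coins. The protocol therefore solves $\mathrm{Chain}(r,D,l')$. Since $D\ge d/(2N)$, $l'\ge l/(2N)$ and $N\le3r$, Theorem 2 gives the stated bound. □

## C Details for results in Section 4.2

We use the Denjoy–Carleman theorem (Carleman, 1926; Rudin, 1987, Chapter 19). For a log-convex sequence $M$, consider the smooth functions on an interval that satisfy $|\phi^{(k)}|\le A_0^{k+1}M_k$ for some $A_0$ and all $k$. If $\sum_kM_k/M_{k+1}=\infty$, such a function is zero whenever all its derivatives, including order zero, vanish at one point. Otherwise, the class on $\mathbb R$ contains a nonzero function with compact support.

### C.1 Proof of Theorem 3(i)

The next lemma is a form of Carleman's summation theorem. We include a short proof.

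**Lemma 3.** *Let $M$ be quasianalytic and let $A_0,\zeta>0$. There are $N$ and weights $w_0,\dots,w_N$ such that*
$$\Big|\phi(1)-\sum_{k=0}^Nw_k\phi^{(k)}(0)\Big|\le\zeta$$
*for every $\phi\in C^\infty[0,1]$ with $|\phi^{(k)}|\le A_0^{k+1}M_{k+1}$ for all $k\ge0$.*

*Proof.* These functions form a convex symmetric set $\mathcal K$. It is compact in $C^\infty[0,1]$ by the Arzelà–Ascoli theorem. The shifted sequence $(M_{k+1})$ is also log-convex and quasianalytic. Hence the nested compact sets
$$\{\phi\in\mathcal K:\ \phi(1)=\zeta,\ \phi^{(k)}(0)=0\text{ for }k\le N\}$$
have empty intersection, and one of them is empty.

For this $N$, the point $(0,\dots,0,\zeta)$ lies outside the image of $\mathcal K$ under $\phi\mapsto(\phi(0),\dots,\phi^{(N)}(0),\phi(1))$. This image is compact, convex and symmetric. Separate the point from it by a linear functional. The last coefficient of the functional is positive, because the image contains $0$. Normalize this coefficient to one and use symmetry. □

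All constants below depend only on $M,A,L,\mu,\Delta,\epsilon$. Fix $x$ with $\|x\|\le8\Delta/\epsilon$, and put $G=\sqrt{L\Delta}+8L\Delta/\epsilon$. Then $\|\nabla f_i(x,0)\|\le G$ and $\|y(x)\|\le G/\mu$.

For $\|y\|\le3G/\mu$ and a unit vector $e$, the function $\phi(t)=\langle e,\nabla f(x,ty)\rangle$ satisfies the bounds of Lemma 3 with a constant $A_0$. For $\zeta\in(0,G]$, the lemma therefore gives a polynomial map
$$P(y)=\sum_{k=0}^Nw_k\,\nabla_y^k\nabla f(x,0)[y,\dots,y]$$
with $\|P(y)-\nabla f(x,y)\|\le\zeta$ on this ball. The degree and the weights do not depend on $x$, on the instance or on the dimensions.

Write $P=(P_x,P_y)$ and define $y^0=0$, $y^{j+1}=y^j+P_y(y^j)/L$. Exact gradient ascent with step $1/L$ is a $(1-1/\kappa)$-contraction. By induction,
$$\|y^j-y(x)\|\le(1-1/\kappa)^j\frac G\mu+\frac\zeta\mu,$$
and the iterates stay in the ball. Proposition 1 gives
$$\|P_x(y^j)-\nabla\Phi(x)\|\le\zeta+L\|y^j-y(x)\|.$$
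Choose constants $\zeta$ and $j$ for which the right-hand side is at most $\epsilon/8$.

Expand $P_x(y^j)$ by multilinearity. It is a linear combination, with known coefficients, of a constant number of tree expressions. Each has at most a constant number $r$ of edges. Every vertex carries a derivative of $f$ at $(x,0)$, which is the average of the clients' derivatives. These have norms bounded by constants, so the expressions are shared after rescaling.

Apply Proposition 2 with small constants $\eta$ and $\beta$. Algorithm 1 has a constant number of iterations, so the hypothesis of Proposition 3 holds with probability at least $2/3$. The total cost is at most $Kn\,l^{1/r}d^{1-1/r}\log d$. □

### C.2 Proof of Theorem 3(ii)

By the Denjoy–Carleman theorem and an affine change of variable, there is a function $\psi$ supported in $[-\frac14,\frac14]$ with $\psi(0)=1$ and $|\psi^{(k)}|\le A_0^{k+1}M_k$, where $A_0\ge1$.

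For large $d$ and $m=\lfloor cd\rfloor$, choose unit vectors $u_j\in\mathbb R^d$, indexed by $j\in\{0,1\}^m$, with pairwise distances above one. Independent random unit vectors have this property with positive probability when $c$ is small. Given $j'\in\{0,1\}^m$, Bob forms
$$\Psi(y)=\sum_j(-1)^{\langle j,j'\rangle}\psi(\|y-u_j\|^2).$$
The summands have disjoint supports.

Along a line with unit speed, a summand has the form $\pm\psi(t^2+h)$ with $h\ge0$. It vanishes for $|t|>\frac12$, and
$$\frac{d^k}{dt^k}\psi(t^2+h)=\sum_{a\le k/2}\frac{k!}{a!\,(k-2a)!}(2t)^{k-2a}\psi^{(k-a)}(t^2+h).$$
Since $M_{k-a}\le M_k(k-a)!/k!$, this is at most $A_0^{k+1}M_k\sum_a\binom{k-a}a\le2^kA_0^{k+1}M_k$ in absolute value. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal. The same bound therefore holds for $\|\nabla^k\Psi\|$.

Let $K\ge1$ bound $\Psi$ and its first two derivatives, independently of $d$, and put $\alpha=1/(4K^2)$. Given $j\in\{0,1\}^m$ for Alice, define
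$$f_1=\tfrac12x^2-\tfrac12\|y\|^2+2\langle u_j,y\rangle,\qquad f_2=\tfrac12x^2-\tfrac12\|y\|^2+\alpha\sin(x)\Psi(y).$$
The last term has Hessian norm at most $2\alpha K\le\frac12$. Also $\Psi(0)=0$, $\Phi(0)=\frac12$ and $\inf\Phi\ge\frac12-\alpha K/2$. So Assumption 1 holds with $L=2$, $\mu=\frac12$ and $\Delta=2$. By the Leibniz rule, the instance lies in $\mathcal F(M,A)$ for an $A$ independent of $d$.

The maximizer satisfies $y(x)=u_j+\frac\alpha2\sin(x)\nabla\Psi(y(x))$. Hence $\Psi(y(x))$ is within $\alpha K^2/2=\frac18$ of $(-1)^{\langle j,j'\rangle}$, and
$$\Phi'(x)=x+\tfrac\alpha2\cos(x)\Psi(y(x)).$$
Take $\epsilon=\alpha/8$. If $|\Phi'(x)|\le\epsilon$, then $|x|\le\alpha$ and $\cos x\ge\frac12$. The second term then has absolute value at least $7\alpha/32>\epsilon$. Thus $x$ has the sign opposite to $(-1)^{\langle j,j'\rangle}$.

Any successful protocol therefore computes the inner product modulo two of two $m$-bit strings. This needs $\Omega(m)$ bits even with shared randomness (Chor & Goldreich, 1988). □
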